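\documentclass[reqno,a4paper]{amsart}
\usepackage{amssymb,mathtools,hyperref}
\def\E{{\bf E}}
\def\R{{\bf R}}
\def\y{{\bf y}}
\def\s{{\mathsf s}}
\def\dist{{\bf dist}}
\def\SO{{\rm SO}}
\def\Tr{{\rm Tr}}
\def\hull{{\mathcal H}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Spherical regression beyond least squares]{Spherical regression
beyond least squares: a sharp noise radius and a classification of loss
functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\theta_l,y_l$ be points of the unit sphere in $\E^n$, $n\geq3$, and
let a rotation $\gamma$ be fitted by minimising $\sum
\ell(y_l,\gamma\theta_l)$. For the squared riemannian distance, we show
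that the regressor is unique, and solves a convex programme, whenever
some rotation has all its residual angles below
$r_*=\arcsin\sqrt{\lambda_1+\lambda_2}$. Here $\lambda_1,\lambda_2$ are
the two least eigenvalues of the second-moment matrix of the $\theta_l$.
The radius is sharp for every such matrix. When $n$ is part of the
input, the problem is NP-hard for residuals below $\sqrt2\,r_*$.

The second part treats every continuous invariant loss that is positive
off the diagonal and vanishes there to exactly second order. If ${\rm
P}\neq{\rm NP}$ and $n$ is part of the input, then only multiples of the
euclidean loss admit a fully polynomial approximation scheme, and a
polynomial scheme exists exactly when $\ell(x,y)$ is a convex function
of $\ip{x}{y}$.
\end{abstract}
\maketitle

\section{Introduction} \label{intro}

A rotation that carries one list of directions close to another is
usually fitted by least squares, at the cost of one singular-value
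decomposition. One may prefer to measure the residuals on the sphere
itself, or with a loss that discounts outliers. It is then natural to
ask how much of the least-squares theory survives.

Butler and Levit \cite[Section 3]{BL} derive first-order conditions for
regression problems on manifolds. For the euclidean loss they recover
the least-squares formula, which is a projection onto the group. For the
riemannian loss on $S^2$ they obtain an implicit equation of the same
shape. They regard its solution as a perturbation of the least-squares
regressor and compute it numerically from that starting point. The first
part of this note finds the exact noise radius below which their
equation always identifies a unique regressor. The second part shows
that no other invariant loss shares the tractability of least squares,
unless ${\rm P}={\rm NP}$, and determines which losses can be minimised
to any fixed relative accuracy.

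The setting is as follows. Let $n\geq3$, and let the design points
$\theta_1,\ldots,\theta_k$ and the responses $y_1,\ldots,y_k$ be unit
vectors in the euclidean space $\E^n$. A rotation-invariant loss has the
form $\ell(x,y)=\phi(1-\ip{x}{y})$. We call $\phi:[0,2]\to\R$ its {\em
profile}, and assume throughout that
\begin{equation} \label{eq:profile}
\phi\text{ is continuous},\qquad \phi>0\text{ on }(0,2],\qquad
\lim_{u\to0}\phi(u)/u\in(0,\infty).
\end{equation}
Every invariant loss that obeys the axioms in \cite[Section 3]{BL}
satisfies \eqref{eq:profile}. The {\em euclidean} loss $|x-y|^2$ has
profile $2u$, and the {\em intrinsic} loss $\dist(x,y)^2$ has profile
$\arccos^2(1-u)$. A {\em regressor} is a minimiser over $\SO(n)$ of the
discrepancy
\begin{equation} \label{eq:s}
\s(A)=\frac1k\sum_{l=1}^k\phi(u_l(A)),\qquad
u_l(A)=1-\ip{y_l}{A\theta_l}.
\end{equation}
This formula makes sense for every {\em contraction}, that is, every
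matrix of operator norm $\|A\|\leq1$. A prime denotes the transpose and
a dot the derivative. For matrices, $\ip{A}{B}=\Tr(A'B)$ and
$|A|^2=\ip{A}{A}$.

Fix a profile. An {\em $\epsilon$-solver} is an algorithm that takes
data with rational coordinates, in any dimension, together with a
positive integer $\beta$, and returns a rational $\gamma\in\SO(n)$ with
\begin{equation} \label{eq:solver}
\s(\gamma)\leq(1+\epsilon)\min_{\SO(n)}\s+2^{-\beta}.
\end{equation}
The last term allows for rounding. The profile has a {\em polynomial
scheme} if, for each $\epsilon>0$, some $\epsilon$-solver runs in time
polynomial in $\beta$ and the length of the data. The scheme is {\em
fully polynomial} if it is a single algorithm whose running time is also
polynomial in $1/\epsilon$.

\subsection{Results: the intrinsic regressor}

Let $\alpha_l=\dist(y_l,\gamma\theta_l)$ be the residuals of a rotation
$\gamma$. If none of them equals $\pi$, put
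\begin{equation} \label{eq:nu}
\nu(\gamma)=\frac1k\sum_{l=1}^kw(\alpha_l)\,y_l\theta_l',\qquad
w(\alpha)=\frac{\alpha}{\sin\alpha}.
\end{equation}
The first-order condition of \cite[Example 3.9]{BL} is that
$\gamma'\nu(\gamma)$ be symmetric. It holds, in particular, if $\gamma$
is a nearest rotation to $\nu(\gamma)$ in the norm $|\cdot|$.

Let $\lambda_1\leq\lambda_2\leq\cdots$ be the eigenvalues of the {\em
design matrix} $\tau=\frac1k\sum\theta_l\theta_l'$. Define the {\em
noise radius} and the {\em critical radius} by
\begin{equation} \label{eq:radii}
r=\min_{\gamma\in\SO(n)}\max_l\,\dist(y_l,\gamma\theta_l),\qquad
r_*=\arcsin\sqrt{\lambda_1+\lambda_2},
\end{equation}
and let $\mu=\sin^2r_*-\sin^2r$.

\begin{theorem} \label{thm:radius}
Let $\ell$ be the intrinsic loss.
\begin{enumerate}
\item If $r<r_*$, then there is exactly one regressor. It is the only
minimiser of $\s$ on the convex hull of $\SO(n)$, and the only $\gamma$
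that is a nearest rotation to $\nu(\gamma)$. For rational data it can be
computed to within $2^{-\beta}$ in time polynomial in the length of the
data, $\beta$ and $\log(1/\mu)$.
\item Every positive semi-definite matrix of trace one is the design
matrix of some data with $r=r_*$ that have a circle of regressors.
\item Unless ${\rm P}={\rm NP}$, there is no fully polynomial scheme,
even for data with $r<\sqrt2\,r_*$ and $\lambda_1\geq n/(n^2+1)$.
\end{enumerate}
\end{theorem}

For an isotropic design on $S^2$, that is $\tau=I/3$, the critical
radius is $\arccos(1/\sqrt3)\approx54.7^\circ$. Since $\lambda_1\leq1/n$
always, the designs in part (3) are nearly isotropic. We do not
determine the least constant that can replace $\sqrt2$ there.

Part (1) is a regression analogue of the uniqueness theorems for the
riemannian centre of mass \cite{Karcher,Kendall,Afsari}. Those theorems
do not apply here, because a pair $(\theta_l,y_l)$ determines only a
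coset of $\SO(n-1)$ in the group. Amir, Kovalsky and Dym \cite{AKD}, and
Peng, Fazlyab and Vidal \cite{PFV}, give conditions under which convex
relaxations are exact for the unsquared and the truncated euclidean
loss. The convex hull of $\SO(n)$ is studied in \cite{SPW,RSW}.

\subsection{Results: general loss functions}

\begin{theorem} \label{thm:class}
Let $\phi$ satisfy \eqref{eq:profile}.
\begin{enumerate}
\item If $\phi$ is linear, then there is a polynomial-time $0$-solver.
\item If $\phi$ is convex and not linear, then there is a polynomial
scheme. There is no fully polynomial scheme unless ${\rm P}={\rm NP}$.
\item If $\phi$ is not convex, then for some
$\epsilon=\epsilon(\phi)>0$ there is no polynomial-time
$\epsilon$-solver unless ${\rm P}={\rm NP}$.
\end{enumerate}
\end{theorem}

Part (1) is the classical least-squares formula
\cite{Wahba,Schonemann}; see also \cite[Corollary 3.4]{BL}. The
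intrinsic loss falls under part (2). For that loss the least-squares
regressor is within the factor $\pi^2/4$ of the minimum, and no better
in the worst case (Example \ref{ex:ls}). Huber's loss of the euclidean
distance, with a threshold less than $2$, falls under part (3). All the
lower bounds concern the worst case, with $n$ unbounded.

Chang and Ko \cite{CK} study the statistical properties of regressors of
the form \eqref{eq:s}. General quadratic optimisation over orthogonal
matrices and Stiefel manifolds is NP-hard \cite{Nemirovski,LLT}, as is
the unbalanced Procrustes problem \cite{Shu}. For the unsquared
euclidean loss, which lies outside \eqref{eq:profile}, a
$\sqrt2$-approximation over the orthogonal group is known \cite{AKD}. We
know of no earlier classification of the losses in \eqref{eq:s}, and of
no earlier polynomial scheme for a non-linear profile in unbounded
dimension.

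Section \ref{sec:int} proves Theorem \ref{thm:radius}. The lower bounds
of Theorem \ref{thm:class} are proven in section \ref{sec:lower}, and
the scheme is constructed in section \ref{sec:scheme}.

\section{The intrinsic regressor} \label{sec:int}

In this section
\begin{equation} \label{eq:series}
\phi(u)=\arccos^2(1-u)=\sum_{j\geq1}\frac{2\,(2u)^j}{j^2\binom{2j}{j}}
=2u+\frac{u^2}{3}+\cdots.
\end{equation}
Thus $\phi$ is increasing, $\ddot\phi\geq2/3$, and
$2u\leq\phi(u)\leq\pi^2u/2$. One also has
$\dot\phi(1-\cos\alpha)=2w(\alpha)$.

\subsection{A criterion for a global minimum}

Let $\hull$ be the convex hull of $\SO(n)$, and let $e_i$ be the
standard basis. The mean of the rotations that send $e_j$ to $\pm e_i$
is $\pm e_ie_j'$, so $\hull$ contains the ball $|A|\leq1/n$. For a
symmetric matrix $S$, let $\Lambda(S)$ be the sum of its two least
eigenvalues. It is the minimum of $\Tr(\Pi S)$ over the orthogonal
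projections $\Pi$ of rank two.

\begin{lemma} \label{le:crit}
For $\gamma\in\SO(n)$ the following are equivalent:
\begin{enumerate}
\item[(a)] $\gamma$ minimises $\s$ on $\hull$;
\item[(b)] $\nu(\gamma)$ is defined, and $\gamma$ is a nearest rotation
to it;
\item[(c)] $\nu(\gamma)$ is defined, $S=\gamma'\nu(\gamma)$ is
symmetric, and $\Lambda(S)\geq0$.
\end{enumerate}
When they hold,
\begin{equation} \label{eq:growth}
\s(A)\geq\s(\gamma)+\tfrac12\Lambda(S)\,|A-\gamma|^2\qquad\forall
A\in\hull.
\end{equation}
\end{lemma}

\begin{proof}
Assume (a). No residual equals $\pi$, for otherwise
$t\mapsto\s((1-t)\gamma)$ would have derivative $-\infty$ at $t=0$. The
gradient of $\s$ at $\gamma$ is then $-2\nu(\gamma)$, so $\gamma$
maximises $\ip{\nu(\gamma)}{\cdot}$ on $\SO(n)$. This is (b).

Assume (b). The function $g\mapsto\ip{S}{g}$ on $\SO(n)$ is greatest at
$I$. Its derivative there vanishes, so $S$ is symmetric. Taking
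$g=I-2\Pi$ gives $\Tr(\Pi S)\geq0$. This is (c).

Assume (c). A rotation $g$ with angles $t_j$ satisfies
$I-\frac12(g+g')=\sum(1-\cos t_j)\Pi_j$, with projections $\Pi_j$ of
rank two, and $|I-g|^2=4\sum(1-\cos t_j)$. For $A=\gamma g$ it follows
that
\[
\ip{\nu(\gamma)}{\gamma-A}=\ip{S}{I-g}\geq\tfrac14\Lambda(S)|A-\gamma|^2.
\]
The left-hand side is affine in $A$ and the right-hand side is convex,
so the inequality between them holds on $\hull$. Convexity of $\s$ gives
$\s(A)\geq\s(\gamma)+2\ip{\nu(\gamma)}{\gamma-A}$. This proves
\eqref{eq:growth} and (a).
\end{proof}

\subsection{Uniqueness below the critical radius}

The hypothesis $r<r_*$ bounds the residuals of some rotation, but the
weights in $\nu$ come from the residuals of the regressor, and $w$ is
unbounded. The next inequality deals with this, because it holds for
every angle less than $\pi$.

\begin{lemma} \label{le:point}
Let $0\leq r<\pi/2$ and $c=\cos r$. Let $\theta,z$ be unit vectors at an
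angle $\alpha<\pi$, and put $\omega=w(\alpha)/w(r)$. Then, for every
orthogonal projection $P$,
\begin{equation} \label{eq:point}
2c\,\omega\ip{z}{P\theta}\leq|P\theta|^2+c^2(2\omega-1).
\end{equation}
\end{lemma}

\begin{proof}
Put $v=2c\omega z-\theta$ and $d=(2\omega-1)c-\omega\cos\alpha$. Since
$2P\theta-\theta$ is a unit vector,
\[
2c\omega\ip{z}{P\theta}-|P\theta|^2=\ip{v}{P\theta}
\leq\tfrac12\left(\ip{v}{\theta}+|v|\right).
\]
Now $2c^2(2\omega-1)-\ip{v}{\theta}=1+2cd$, so it suffices to prove that
$|v|\leq1+2cd$. Expanding both squares gives
\begin{equation} \label{eq:squares}
(1+2cd)^2-|v|^2=4c^2\left(d^2-(\omega-1)^2\right).
\end{equation}
The function
\[
f(\alpha)=w(\alpha)(1+\cos\alpha-2c)=\alpha\cot(\alpha/2)-2c\,w(\alpha)
\]
decreases on $[0,\pi)$, and
\[
d=(\omega-1)+\frac{f(r)-f(\alpha)}{w(r)}.
\]
Both summands have the sign of $\alpha-r$. Hence $|d|\geq|\omega-1|$,
and \eqref{eq:squares} is non-negative.

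It remains to check that $1+2cd\geq0$. If $\alpha\geq r$, then $d\geq0$.
If $\alpha<r$, then $1/2<2/\pi<\omega<1$ and
$1+2cd\geq1+2c^2(2\omega-1)-2c\omega$. The last expression is affine in
$\omega$. It equals $1-c\geq0$ at $\omega=1/2$ and $(1-c)^2+c^2$ at
$\omega=1$.
\end{proof}

\begin{proposition} \label{pr:gap}
Let all residuals of $\gamma_0\in\SO(n)$ be at most $r_0<r_*$. Suppose
that $\gamma\in\SO(n)$, that $S=\gamma'\nu(\gamma)$ is defined and
symmetric, and that
$\ip{\nu(\gamma)}{\gamma}\geq\ip{\nu(\gamma)}{\gamma_0}$. Then
\[
\Lambda(S)\geq\tfrac12(\sin^2r_*-\sin^2r_0).
\]
\end{proposition}

\begin{proof}
Let $c=\cos r_0$, and let $\bar w$ be the mean of the weights in
$\nu(\gamma)$. The hypotheses give
\begin{equation} \label{eq:trace}
\Tr\,S=\ip{\nu(\gamma)}{\gamma}\geq\ip{\nu(\gamma)}{\gamma_0}\geq c\bar w.
\end{equation}
Let $\Pi$ be an orthogonal projection of rank two and $P=I-\Pi$, so that
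$\Tr(P\tau)\leq\cos^2r_*$. Apply \eqref{eq:point}, with radius $r_0$, to
$\theta_l$ and $z=\gamma'y_l$, and average over $l$. One obtains
\[
\frac{2c}{w(r_0)}\,\Tr(PS)\leq\cos^2r_*-c^2+\frac{2c^2\bar w}{w(r_0)}.
\]
Since $w(r_0)/c\geq1$, this implies $\Tr(PS)\leq c\bar
w-\frac12(\sin^2r_*-\sin^2r_0)$. Subtract this from \eqref{eq:trace}.
\end{proof}

We use the ellipsoid method in the following form \cite[Chapter 4]{GLS}.
Suppose that a convex body lies between two given balls, and that linear
functions can be maximised on it to within $2^{-\beta}$ in polynomial
time. Then any convex function on the ambient space that can be
evaluated to within $2^{-\beta}$ in polynomial time can be minimised on
the body to within $2^{-\beta}$ in polynomial time. The singular-value
decomposition verifies the hypothesis for $\hull$ and for the set of
contractions.

\begin{proof}[Proof of Theorem \ref{thm:radius}(1)]
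Let $\gamma_0$ attain the minimum in \eqref{eq:radii}. Keep the design,
$\gamma_0$, $r$ and $\mu$ fixed, and let the responses vary in the
connected set
\[
Y=\{\y=(y_1,\ldots,y_k)\ :\ \dist(y_l,\gamma_0\theta_l)\leq r\ \ \forall l\}.
\]
Let $Y_0$ be the set of $\y\in Y$ for which the minima of $\s$ on
$\SO(n)$ and on $\hull$ agree. It is closed, and it contains the point
$y_l=\gamma_0\theta_l$.

Let $\y\in Y_0$ and let $\hat\gamma$ be a regressor. By Lemma
\ref{le:crit}, Proposition \ref{pr:gap} applies to $\hat\gamma$. Thus
$\Lambda(\hat\gamma'\nu(\hat\gamma))\geq\mu/2$ and
\begin{equation} \label{eq:growth2}
\s(A)\geq\s(\hat\gamma)+\tfrac14\mu\,|A-\hat\gamma|^2\qquad\forall A\in\hull.
\end{equation}
In particular, $\hat\gamma$ is unique. By compactness, every regressor
$\gamma$ for responses near $\y$ is near $\hat\gamma$. It therefore has
no residual equal to $\pi$, and $\gamma'\nu(\gamma)$ is symmetric by the
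first-order condition. By continuity $\Lambda(\gamma'\nu(\gamma))>0$.
Lemma \ref{le:crit} shows that $Y_0$ is open in $Y$. Hence $Y_0=Y$, and
the uniqueness statements follow from \eqref{eq:growth2} and Lemma
\ref{le:crit}.

To compute $\hat\gamma$, replace $\phi$ outside $[0,2-\eta]$ by its
tangent lines at the endpoints. The result is convex on $\R$ and within
$O(\sqrt\eta)$ of $\phi$ on $[0,2]$. The ellipsoid method therefore
minimises $\s$ on $\hull$ to within $\mu4^{-\beta-2}$ in the stated
time. By \eqref{eq:growth2}, a nearest rotation to its output is within
$2^{-\beta}$ of $\hat\gamma$.
\end{proof}

\subsection{Examples} \label{ssec:examples}

\begin{proof}[Proof of Theorem \ref{thm:radius}(2)]
Choose orthonormal coordinates in which the given matrix is diagonal,
with entries $\lambda_1\leq\cdots\leq\lambda_n$. It is the design matrix
of the $2^n$ points $\theta_l=\sum_i\pm\sqrt{\lambda_i}\,e_i$. Let $\Pi$
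project onto the plane of $e_1,e_2$, and let $P=I-\Pi$. Then
$|P\theta_l|=\cos r_*$, which is positive because $n\geq3$. Take
$y_l=P\theta_l/|P\theta_l|$.

All residuals of $I$ equal $r_*$, so $r\leq r_*$. The rotation $g_t$ of
the plane by an angle $t$ fixes every $y_l$, so
$\s(g_t\gamma)=\s(\gamma)$. Each regressor thus lies on a circle of
regressors, and part (1) forces $r=r_*$.
\end{proof}

\begin{remark} \label{re:soc}
It is asserted in \cite[Proposition 3.8 and Example 3.9]{BL} that every
smooth critical point of $\s$ on $\SO(3)$ is a local minimum. A
restriction is needed, and $r_*$ gives the sharp one. Proposition
\ref{pr:gap} with $\gamma_0=\gamma$, and \eqref{eq:growth}, show that a
critical point whose residuals are all less than $r_*$ is the unique
global minimum. In the other direction, let $r_*>0$ in the construction
above, and take
\[
y_l=\cos\delta\,\frac{P\theta_l}{|P\theta_l|}
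-\sin\delta\,\frac{\Pi\theta_l}{|\Pi\theta_l|}
\]
with $\delta>0$ small. All residuals of $I$ equal $r_*+\delta$, and
$\nu(I)$ is diagonal, so $I$ is a smooth critical point. But
$\ip{y_l}{g_t\theta_l}=\cos\delta\cos r_*-\sin\delta\sin r_*\cos t$, so
$\s(g_t)$ has a strict maximum at $t=0$.
\end{remark}

\begin{example} \label{ex:ls}
The bounds $2u\leq\phi(u)\leq\pi^2u/2$ show that the least-squares
regressor is within the factor $\pi^2/4$ of the intrinsic minimum. This
factor is already sharp on $S^2$. Take the pairs $(\theta,y)=(e_1,e_1)$
and $(e_2,e_2)$ once. Take each of the four pairs
\[
(e_3\cos h\pm e_i\sin h,\ e_3\cos h\mp e_i\sin h),\qquad i=1,2,
\]
$N$ times, where $N$ is the least integer with $2N\sin^2h>1$. The matrix
$\sum y_l\theta_l'$ is diagonal with signs $(-,-,+)$. The least-squares
regressor is therefore the half-turn about $e_3$, at which
$k\s=2\pi^2$. On the other hand, $k\s(I)=16Nh^2\to8$ as $h\to0$.
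\end{example}

\subsection{A lower bound for small residuals} \label{ssec:hard}

Given a family of three-element subsets of $\{1,\ldots,p-1\}$, it is
NP-complete to decide whether some set meets each of them exactly once
\cite[Problem LO4]{GJ}. Adjoin the index $p$ to each triple to obtain a
family of quadruples $Q$. Call $x\in\{\pm1\}^p$ {\em balanced} if
$\sum_{i\in Q}x_i=0$ for every $Q$. Since $-x$ is balanced whenever $x$
is, one may take $x_p=1$; so a balanced vector exists exactly when the
original problem has a solution. By adding unused indices, one may
assume that $p$ is odd and large. Put $a_Q=\frac12\sum_{i\in Q}e_i$.

\begin{proof}[Proof of Theorem \ref{thm:radius}(3)]
Let $n=p$, let $J$ be the number of quadruples, and let $T=nJ$. The
design consists of each $a_Q$ once and each $e_i$ repeated $T$ times.
Then $k=(n^2+1)J$ and $\lambda_1\geq T/k=n/(n^2+1)$. Let
\[
v=n^{-1/2}(1,\ldots,1,-1)',\qquad \varrho=I-2vv',\qquad
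y_l=\varrho\theta_l.
\]
These data are rational. Every design point satisfies
$\ip{v}{\theta_l}^2=1/n$, so every residual of $I$ equals $2\arcsin
n^{-1/2}$. From $\arcsin^2\sqrt z=z+z^2/3+O(z^3)$ one finds
\[
r^2\leq\frac4n+\frac{4}{3n^2}+O(n^{-3}),\qquad
2r_*^2\geq\frac4n+\frac{8}{3n^2}-O(n^{-3}).
\]
Hence $r<\sqrt2\,r_*$ for large $n$.

For $\gamma\in\SO(n)$, the orthogonal matrix $g=\varrho\gamma$ has
determinant $-1$, so $gx=-x$ for some unit vector $x$. Then
$u_l(\gamma)=1-\ip{\theta_l}{g\theta_l}\geq2\ip{x}{\theta_l}^2$, with
equality if $g=I-2xx'$. The properties of $\phi$ listed after
\eqref{eq:series} give
\begin{align*}
k\s(\gamma)&\geq T\sum_i\phi(2x_i^2)+\sum_Q\phi(2\ip{x}{a_Q}^2)\\
&\geq Tn\,\phi(2/n)+\frac43T\sum_i\Big(x_i^2-\frac1n\Big)^2
+\sum_Q\Big(\sum_{i\in Q}x_i\Big)^2.
\end{align*}
If $\sqrt n\,x$ is balanced, then $\gamma=\varrho(I-2xx')$ attains the
value $Tn\,\phi(2/n)$.

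Conversely, suppose that $k\s(\gamma)<Tn\,\phi(2/n)+1/(16n^2)$. Then
each $\sqrt n\,x_i$ is within $1/4$ of its sign, and $|\sum_{i\in
Q}\sqrt n\,x_i|<1$. The sum of the signs over $Q$ is even and has
modulus less than $2$, so the vector of signs is balanced. Since
$Tn\,\phi(2/n)\leq\pi^2T$, the relative gap between the two cases is at
least $1/(16\pi^2n^3J)$. A fully polynomial scheme would distinguish
them.
\end{proof}

\section{Lower bounds for general loss functions} \label{sec:lower}

Both reductions in this section encode a vector of signs as a diagonal
matrix, as is done in \cite{LLT}. The extra difficulty is that the
profile is prescribed, and may fail to be linear, or convex, only on a
short interval. Constants that depend only on $\phi$ are replaced by
rational bounds and built into the reductions, so $\phi$ need not be
computable.

\subsection{Localising the profile}

Let $0<h<1$ and $v_1,\ldots,v_J\in[h,2-h]$ be rational. Let $a_j,b_j$ be
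unit vectors in $\E^p$ whose coordinates have rational squares. For a
contraction $C$ of $\E^p$, put
\begin{equation} \label{eq:G}
G(C)=\frac1J\sum_{j=1}^J\phi\left(v_j-h\ip{b_j}{Ca_j}\right).
\end{equation}
Let ${\rm osc}$ be the modulus of continuity of $\phi$ on $[h/2,2-h/2]$.

\begin{lemma} \label{le:local}
Let $0<\eta\leq h/8$ and $\epsilon\leq1$. One call to an
$\epsilon$-solver yields a contraction $C$, with columns of squared
length at least $1-2\eta^2$, such that
\begin{equation} \label{eq:local}
G(C)\leq\min_{\SO(p)}G+\epsilon\max\phi+2\,{\rm osc}(4\eta)+\eta.
\end{equation}
The input to the solver is constructed in time polynomial in $1/\eta$
and the length of the description of $G$.
\end{lemma}

\begin{proof}
Let $\E^{p+2}$ be the orthogonal sum of $\E^p$ and a plane with
orthonormal basis $f_1,f_2$. Choose unit vectors $g_j$ in the plane with
$(1-h)\ip{g_j}{f_1}=1-v_j$. Using stereographic coordinates, choose
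rational unit vectors $\theta_j$ and $y_j$ within $\eta$ of
\[
\sqrt{1-h}\,f_1+\sqrt h\,a_j\qquad\text{and}\qquad
\sqrt{1-h}\,g_j+\sqrt h\,b_j.
\]
To these $J$ pairs add $T$ copies each of $(f_1,f_1)$ and $(f_2,f_2)$.

Suppose that a rotation $\gamma$ moves each $f_i$ by at most $\eta$, and
let $C$ be its $\E^p$-block. Since $\gamma'$ also moves each $f_i$ by at
most $\eta$, the columns of $C$ have the stated length, and
\begin{equation} \label{eq:four}
\left|u_j(\gamma)-v_j+h\ip{b_j}{Ca_j}\right|\leq4\eta.
\end{equation}
Applying this to the rotations that fix the plane gives
$\frac kJ\min\s\leq\min G+{\rm osc}(4\eta)$. The identity gives $\frac
kJ\min\s\leq\max\phi$.

Call the solver with $2^{-\beta}k/J\leq\eta$. Its output satisfies
\[
\tfrac kJ\s(\gamma)\leq\min G+{\rm osc}(4\eta)+\epsilon\max\phi+\eta,
\qquad \tfrac kJ\s(\gamma)\leq2\max\phi+1.
\]
By \eqref{eq:profile}, $\phi(u)\geq\kappa u$ for some $\kappa>0$, so
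$k\s(\gamma)\geq\frac12T\kappa|\gamma f_i-f_i|^2$. A choice of
$T=O(J/\eta^2)$ therefore forces $|\gamma f_i-f_i|\leq\eta$. A second
use of \eqref{eq:four} proves \eqref{eq:local}.
\end{proof}

\subsection{Convex profiles}

\begin{proposition} \label{pr:nofptas}
If a convex non-linear profile has a fully polynomial scheme, then ${\rm
P}={\rm NP}$.
\end{proposition}

\begin{proof}
Fix a rational $h\in(0,1/4)$ such that $\phi$ is not affine on
$[4h,2-4h]$. The slope of $\phi$ increases by some $c>0$ across this
interval. By convexity, $\phi$ is Lipschitz on $[h/2,2-h/2]$.

Take a family of quadruples as in section \ref{ssec:hard}, with $p\geq5$
odd, and put $\delta=h/(8p)$. Consider the second differences
\[
\phi(v+\delta)-2\phi(v)+\phi(v-\delta),\qquad
v\in\delta{\bf Z}\cap[2h,2-2h].
\]
There are at most $2/\delta$ of them, and their sum telescopes to at
least $c\delta$. One of them is therefore at least $c\delta^2/2$. Call
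the corresponding grid point {\em good}. At a good $v$, the even convex
function $t\mapsto\phi(v+ht)+\phi(v-ht)-2\phi(v)$ is non-negative, and
it is at least $c\delta^2/2$ for $|t|\geq1/(8p)$.

For a grid point $v$, form $G$ with all $v_j=v$ and with the pairs
\[
(a,b)=(e_i,\pm e_j)\quad(i\neq j),\qquad (a,b)=(a_Q,\pm a_Q).
\]
Suppose that $x$ is balanced. One of the diagonal matrices with entries
$x$ or $-x$ lies in $\SO(p)$, and $G$ equals $\phi(v)$ there. Choose
$\epsilon$ and $\eta$, with polynomially bounded inverses, so that the
error in \eqref{eq:local} is less than $c\delta^2/(2J)$. If $v$ is good,
then Lemma \ref{le:local} yields $C$ with
\[
|C_{ij}|<\frac1{8p}\quad(i\neq j),\qquad |\ip{a_Q}{Ca_Q}|<\frac1{8p}.
\]
The bound on the columns gives $C_{ii}^2\geq7/8$, so $C_{ii}$ is within
$1/8$ of its sign. Moreover $|\sum_{i\in Q}C_{ii}|\leq2/p$. The sum of
the signs over $Q$ is even and has modulus less than $2$, so the vector
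of signs is balanced.

One need not know which grid point is good. Running the procedure at all
of them, and testing each vector of signs, decides in polynomial time
whether a balanced vector exists.
\end{proof}

\subsection{Non-convex profiles}

There is a constant $c_0>0$ such that, unless ${\rm P}={\rm NP}$, no
polynomial-time algorithm finds in every graph a cut with at least
$1-c_0$ times the maximal number of edges \cite{PY,ALMSS}.

\begin{proof}[Proof of Theorem \ref{thm:class}(3)]
Put $\zeta=c_0/12$. Since $\phi$ is continuous and not convex, its
distributional second derivative is not non-negative. Thus some smooth
probability density $\chi$, with compact support in $(0,2)$, has
$\int\phi\ddot\chi<0$. The function
$\Phi(t)=\int\phi(v+t)\chi(v)\,{\rm d}v$ is smooth near $0$, and
$\ddot\Phi(0)<0$. Uniformly for $|t|\leq1$,
\[
\tfrac12\left(\Phi(ht)+\Phi(-ht)\right)=\Phi(0)-Bt^2+O(h^4),\qquad
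B=-\tfrac12\ddot\Phi(0)h^2>0.
\]
Fix a small rational $h$, and approximate $\chi$ by equal masses at
rational points $v_1,\ldots,v_N\in[h,2-h]$, so that
\begin{equation} \label{eq:parabola}
\Big|\frac1{2N}\sum_{i,\pm}\phi(v_i\pm ht)-\Phi(0)+Bt^2\Big|\leq\zeta B
\qquad\text{for }|t|\leq1.
\end{equation}
Then fix $\epsilon$ and $\eta$ so that the error in \eqref{eq:local} is
at most $\zeta B$. These choices depend only on $\phi$.

Take a graph with $m$ edges and an odd number $p$ of vertices, adding an
isolated vertex if necessary. To an edge $ij$ attach the four pairs
\[
(e_i,e_i),\quad(e_j,e_j),\quad(e_+,e_-),\quad(e_-,e_+),\qquad
e_\pm=(e_i\pm e_j)/\sqrt2.
\]
Let $q(C)$ be the mean of $\ip{b}{Ca}^2$ over these $4m$ pairs $(a,b)$.
Form $G$ from all the triples $(v_i,a,\pm b)$. By \eqref{eq:parabola},
$|G-\Phi(0)+Bq|\leq\zeta B$. Lemma \ref{le:local} therefore yields a
contraction with $q(C)\geq\max_{\SO(p)}q-3\zeta$.

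The edge $ij$ contributes to $4m\,q(C)$ the amount
\[
C_{ii}^2+C_{jj}^2+\tfrac12(C_{ij}-C_{ji})^2+\tfrac12(C_{ii}-C_{jj})^2
\leq2+\tfrac12(C_{ii}-C_{jj})^2,
\]
because the rows of $C$ have length at most one. For a diagonal matrix
of signs there is equality, and $q=\frac12+{\rm cut}/(2m)$. Since $p$ is
odd, every cut arises from such a matrix in $\SO(p)$.

The sum of the right-hand sides is convex in each $C_{ii}\in[-1,1]$. One
can therefore replace these entries by signs, one at a time, without
decreasing the sum. The resulting cut falls short of the maximum by at
most $6\zeta m$. The maximum is at least $m/2$, so the relative
shortfall is at most $c_0$.
\end{proof}

\section{A polynomial scheme for convex profiles} \label{sec:scheme}

This section shows that Proposition \ref{pr:nofptas} cannot be
strengthened to a fixed $\epsilon$. There are two cases. If the data
leave many directions almost unused, then a minimising contraction can
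be completed to a rotation at little cost. Otherwise, some nearly
optimal rotation differs from the orthogonal least-squares solution only
on a subspace of bounded dimension, and this subspace can be found from
the data.

\subsection{Normalisations} \label{ssec:norm}

Let $\phi$ be convex. Its Bernstein polynomials $\phi_N$ on $[0,2]$ are
convex. The function $\chi(u)=\phi(u)/u$ is continuous and positive on
$[0,2]$, and $\phi_N(u)/u$ is the expectation of $\chi(2(1+X)/N)$, where
$X$ is binomial with parameters $N-1$ and $u/2$. Hence $\phi_N/\phi\to1$
uniformly on $(0,2]$. After a small perturbation and a rescaling, it
suffices to treat a polynomial with rational coefficients such that
\[
\phi(0)=0,\qquad\dot\phi(0)=1,\qquad0\leq\ddot\phi\leq M\ \text{ on }[0,2].
\]
Then $u\leq\phi(u)\leq(1+M)u$. From now on $1/\epsilon\geq2$ is an
integer, and the constants in $O(\cdot)$ depend only on $M$.

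Let $E=\min_{\SO(n)}\sum_lu_l$. If $(1+M)E\leq2^{-\beta-1}$, return the
least-squares regressor. Otherwise write $\int f=E^{-1}\sum_lf_l$, drop
the index $l$, and put
\[
L(A)=\int u(A),\qquad F(A)=\int\phi(u(A)),\qquad F_*=\min_{\SO(n)}F.
\]
Since $1\leq F_*\leq1+M$, the task is to find a rotation with $F\leq
F_*+O(\epsilon)$.

The function $\psi(u)=\phi(u)-u$ is convex, and $0\leq\dot\psi(u)\leq
Mu$. Its tangent line at $u(B)$ shows that, for contractions $A,B$,
\begin{equation} \label{eq:key}
F(B)-F(A)\leq L(B)-L(A)+M\int u(B)\,|u(B)-u(A)|.
\end{equation}
Call a change from $A$ to $B$ {\em harmless} if $\|B-A\|\leq\epsilon$
and $L(B)\leq L(A)+\epsilon$. If $F(A)=O(1)$, then \eqref{eq:key} shows
that a harmless change increases $F$ by at most $O(\epsilon)$.

Let $\gamma_0$ be an orthogonal polar factor of $\sum y_l\theta_l'$, and
replace each $y_l$ by $\gamma_0'y_l$. The competitors become the
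orthogonal matrices of determinant $\det\gamma_0$, which we call {\em
admissible}. Let $\gamma_*$ be an admissible matrix with
$F(\gamma_*)=F_*$. Now $S=\int y\theta'$ is positive semi-definite,
$L(I)\leq1$, and
\begin{gather}
L(A)=L(I)+\Tr(S(I-A)), \label{eq:L}\\
\Sigma:=\int(\theta\theta'+yy')=2S+\Delta,\qquad
\Delta=\int(y-\theta)(y-\theta)',\qquad\Tr\,\Delta\leq2.
\label{eq:Sigma}
\end{gather}
For a matrix $Z$ with $n$ rows, let $\rho[Z]=|Z'\theta|^2+|Z'y|^2$, so
that $\int\rho[Z]=\Tr(Z'\Sigma Z)$. For a subspace $V$, let $\rho[V]$
be this function for the orthogonal projection onto $V$. Finally, put
\[
d=\epsilon^{-2},\qquad m=(1+1/\epsilon)\,2^d.
\]
Say that the data are {\em thin} if $n\geq m$ and the $m$ least
eigenvalues of $\Sigma$ have sum at most $\epsilon^2$.

\subsection{Thin data}

Halmos \cite{Halmos} dilates a contraction to an isometry by doubling
the dimension. Here only $m$ spare dimensions are available, so most of
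the contraction has to be made isometric in place.

\begin{proposition} \label{pr:thin}
For thin data, an admissible $\gamma$ with $F(\gamma)\leq
F_*+O(\epsilon)$ can be constructed from the solution of one convex
programme.
\end{proposition}

\begin{proof}
Let $N$ be an $m$-dimensional subspace with
$\int\rho[N]\leq\epsilon^2$. Let $P$ project onto $H=N^\perp$, and let
$Q=I-P$. For orthogonal $\gamma$ one has $\gamma-P\gamma
P=Q\gamma+\gamma Q-Q\gamma Q$ and $|\gamma\theta-y|^2=2u(\gamma)$. Hence
\[
|u(\gamma)-u(P\gamma P)|\leq\tfrac32\rho[N]+2\sqrt{\rho[N]\,u(\gamma)}
\leq\epsilon u(\gamma)+3\rho[N]/\epsilon.
\]
The integral of the right-hand side is at most $\epsilon(L(\gamma)+3)$.
Since $\phi$ is Lipschitz,
\begin{equation} \label{eq:compress}
F(\gamma)=F(P\gamma P)+O(\epsilon)\quad\text{if either $F(\gamma)$ or
$F(P\gamma P)$ is }O(1).
\end{equation}

Minimise the convex function $F$ over the contractions $A$ of $H$,
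extended by zero on $N$. By \eqref{eq:compress}, the minimiser has
$F(A)\leq F_*+O(\epsilon)$. Write $A=UD$, with $U$ orthogonal on $H$ and
$0\leq D\leq I$. The function $L$ is affine in each eigenvalue of $D$,
so each can be rounded to an adjacent multiple of $\epsilon$ without
increasing $L$. This change is harmless. We may therefore assume that
$D$ has at most $1+1/\epsilon$ distinct eigenvalues.

Split each eigenspace of $D$ into orthogonal blocks of dimension $2^d$
and a remainder of smaller dimension. The remainders have total
dimension less than $m$. Each block carries $d$ anticommuting orthogonal
complex structures, given by the generators of the real Clifford algebra
in its regular representation. Let $J_1,\ldots,J_d$ act in this way on
every block, and as zero on the remainders. Let $R=(I-D^2)^{1/2}$ on
$H$, extend all these maps by zero on $N$, and put
\[
B_a^\pm=U(D\pm J_aR),\qquad \xi_a=\ip{y}{UJ_aR\theta}.
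\]
The map $D\pm J_aR$ is orthogonal on each block and equals $D$ on the
remainders. Thus $B_a^\pm$ is a contraction, and
$u(B_a^\pm)=u(A)\mp\xi_a$.

The vectors $J_aR\theta$ are mutually orthogonal, and none is longer
than $R\theta$. Bessel's inequality gives
\[
\sum_{a=1}^d\xi_a^2\leq|R\theta|^2\leq1-|A\theta|^2
\leq1-(1-u(A))^2\leq2u(A).
\]
Choose $a$ with $\int\xi_a^2\leq2\epsilon^2L(A)$, and choose the sign so
that $B=B_a^\pm$ has $L(B)\leq L(A)$. Since $u^2\leq2u$, the
Cauchy--Schwarz inequality gives
\[
\int u(B)|\xi_a|\leq\int u(A)|\xi_a|+\int\xi_a^2
\leq(2\epsilon+2\epsilon^2)L(A).
\]
By \eqref{eq:key}, $F(B)\leq F_*+O(\epsilon)$.

Take an orthonormal eigenbasis of $D$ on the remainders, and pair its
vectors with distinct members of an orthonormal basis of $N$. On the
plane of each pair, use a rotation whose cosine is the eigenvalue. Use
$D\pm J_aR$ on the blocks and $\pm1$ on the unused basis vectors of $N$,
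and compose with $U\oplus I$. The result is an orthogonal matrix
$\gamma$ with $P\gamma P=B$. At least one basis vector of $N$ is unused,
so the signs can be chosen to make $\gamma$ admissible. Equation
\eqref{eq:compress} completes the proof.
\end{proof}

\subsection{Data that are not thin}

In this subsection, {\em bounded} means bounded in terms of $\epsilon$
and $M$ alone. Given an orthogonal matrix $R$, and a frame $Z$ with the
corresponding number of orthonormal columns, put
\[
\gamma[Z]=I+Z(R-I)Z',\qquad X_0=I-\tfrac12(R+R').
\]
The matrix $\gamma[Z]$ is orthogonal, its determinant is $\det R$, and
\eqref{eq:L} gives
\begin{equation} \label{eq:LZ}
L(\gamma[Z])=L(I)+\Tr(Z'SZX_0).
\end{equation}

\begin{lemma} \label{le:frame}
There are positive integers $p,K$, depending only on $\epsilon$ and $M$,
with the following property. If the data are not thin, then some
admissible $\gamma[Z]$ has $F(\gamma[Z])\leq F_*+O(\epsilon)$, where $Z$
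has at most $p$ columns, all lying in the spectral subspace $H$ of $S$
for the interval $[0,K)$.
\end{lemma}

\begin{proof}
Let $X=I-\frac12(\gamma_*+\gamma_*')$, so that $0\leq X\leq2I$. By
\eqref{eq:L} and \eqref{eq:Sigma}, $\Tr(SX)\leq1+M$ and $\Tr(\Sigma
X)\leq2M+6$. Fewer than $m$ eigenvalues of $\Sigma$ are at most
$\epsilon^2/m$. Therefore
\[
\Tr\,X\leq2m+(2M+6)\,m/\epsilon^2.
\]
The spectral subspace of $X$ for $[\epsilon^2/2,2]$ thus has dimension
at most a bounded $p$. It is invariant under $\gamma_*$, and it contains
the $(-1)$-eigenspace of $\gamma_*$. Replace $\gamma_*$ by the identity
on its orthogonal complement. This preserves the determinant, moves
$\gamma_*$ by at most $\epsilon$ in operator norm, and does not increase
$L$, because $S\geq0$. The change is harmless. The result has the form
$\gamma[Z]$ with $X_0\geq\frac12\epsilon^2I$, so \eqref{eq:LZ} gives
\[
\Tr(Z'SZ)\leq t:=2(1+M)/\epsilon^2.
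\]

Let $P$ project onto $H$. Then $\|Z-PZ\|^2\leq t/K$. For $K>t$, put
$W=(Z'PZ)^{-1/2}$ and consider the orthonormal frame $PZW$. Since
$PSP\leq S$,
\[
L(\gamma[PZW])\leq L(\gamma[Z])+t\,\|WX_0W-X_0\|.
\]
Both $\|W-I\|$ and $\|PZW-Z\|$ tend to zero with $t/K$, uniformly in the
data. For a bounded $K$, the change from $\gamma[Z]$ to $\gamma[PZW]$ is
harmless.
\end{proof}

The frame $Z$ is unknown, and $H$ may have large dimension. The next
proposition moves $Z$ into a known subspace. The proof applies the
pigeonhole principle to an increasing chain, a device familiar from the
strong regularity lemma \cite{AFKS}.

\begin{proposition} \label{pr:thick}
If the data are not thin, then one can construct a subspace $V\subset H$
of bounded dimension such that some admissible $\gamma$, equal to the
identity on $V^\perp$, has $F(\gamma)\leq F_*+O(\epsilon)$.
\end{proposition}

\begin{proof}
{\em The subspace.} Divide $[0,K)$ into $Kp/\epsilon$ intervals of
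length $\epsilon/p$. Let $H_j$ be the corresponding spectral subspaces
of $S$, with projections $P_j$. Call a subspace of $H$ {\em graded} if
it is invariant under every $P_j$. By \eqref{eq:Sigma},
\begin{equation} \label{eq:K1}
\int\rho[v]\leq K_1|v|^2\qquad\forall v\in H,\qquad K_1=2K+2.
\end{equation}

Let $q$ be a large integer, to be fixed at the end. Choose a graded
$V_0$ with
\[
\dim(V_0\cap H_j)=\min\{\dim H_j,\ p(q+1)\}\qquad\forall j.
\]
Given $V_i$, put
\[
\Sigma_i=\int\left(u(I)+\rho[V_i]\right)(\theta\theta'+yy').
\]
Let $V_{i+1}$ be spanned by $V_i$ and all the vectors $P_je$, where $e$
is an eigenvector of $\Sigma_i$ with eigenvalue greater than $1/q$. It
is graded, and
\begin{equation} \label{eq:small}
\ip{v}{\Sigma_iv}\leq|v|^2/q\qquad\forall v\in H\cap V_{i+1}^\perp.
\end{equation}
By \eqref{eq:K1}, $\Tr\,\Sigma_i\leq2+2K_1\dim V_i$, and at most
$q\,\Tr\,\Sigma_i$ eigenvalues exceed $1/q$. The dimension of $V=V_q$ is
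therefore bounded once $q$ is.

\smallskip
{\em The new frame.} Take $R$ and $Z$ from Lemma \ref{le:frame}. For
$0\leq i<q$, write $Z=Z_1+Z_2+Z_3$, where the columns of the three terms
lie in $V_i$, in $V_{i+1}\cap V_i^\perp$ and in $H\cap V_{i+1}^\perp$.
The middle subspaces for different $i$ are orthogonal, and $|Z|^2\leq
p$. Fix $i$ so that $|Z_2|^2\leq p/q$.

If $H_j\subset V_0$, then $P_jZ_3=0$. Otherwise $V_0\cap H_j$ contains
$pq$ orthonormal vectors that are orthogonal to the columns of
$Z_1+Z_2$. Divide them into $p$ groups of size $q$. For a group
$f_1,\ldots,f_q$, consider $\xi=q^{-1/2}\sum_a\pm f_a$ with independent
uniform signs. For any unit vector $x$, the expectation of
$\ip{\xi}{x}^4$ is at most $3q^{-2}\sum_a\ip{f_a}{x}^2$. By
\eqref{eq:K1}, some choice of signs gives
\begin{equation} \label{eq:diffuse}
\int\rho[\xi]^2\leq6K_1/q.
\end{equation}
This produces $p$ orthonormal vectors $\xi$ in $V_0\cap H_j$. Let $T_j$
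map the column space of $P_jZ_3$ isometrically into their span. Put
\[
Z_4=\sum_jT_jP_jZ_3,\qquad \tilde Z=Z_1+Z_2+Z_4.
\]
The columns of $\tilde Z$ lie in $V$. The columns of $P_jZ_3$ and of
$P_jZ_4$ are orthogonal to those of $Z_1+Z_2$, so $\tilde Z'P_j\tilde
Z=Z'P_jZ$ for every $j$. It follows that $\tilde Z$ is an orthonormal
frame and that $\|\tilde Z'S\tilde Z-Z'SZ\|\leq\epsilon/p$. Thus
$\gamma[\tilde Z]$ is admissible and, by \eqref{eq:LZ},
\begin{equation} \label{eq:Ltilde}
L(\gamma[\tilde Z])\leq L(\gamma[Z])+2\epsilon.
\end{equation}

\smallskip
{\em The non-linear term.} Write $u=u(\gamma[Z])$, $\tilde
u=u(\gamma[\tilde Z])$ and $\rho_a=\rho[Z_a]$. One has
$u=u(I)-\ip{Z'y}{(R-I)Z'\theta}$, and likewise for $\tilde u$. Since
$\|R-I\|\leq2$,
\begin{align*}
\tilde u&\leq u(I)+\rho[\tilde Z]\leq u(I)+3(\rho_1+\rho_2+\rho_4),\\
|\tilde u-u|^2&\leq8\rho[Z_3-Z_4]\leq16(\rho_3+\rho_4).
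\end{align*}
Consequently
\begin{equation} \label{eq:product}
\int\tilde u\,|\tilde u-u|^2\leq
48\int\left(u(I)+\rho_1+\rho_2+\rho_4\right)(\rho_3+\rho_4).
\end{equation}

Each $Z_a$ has operator norm at most one. Hence $\rho_a\leq2$, and the
squares of $u(I)$ and of each $\rho_a$ have integral at most $2K_1p$.
Since $\rho_1\leq\rho[V_i]$, equations \eqref{eq:small} and
\eqref{eq:K1} give
\[
\int(u(I)+\rho_1)\rho_3\leq\Tr(Z_3'\Sigma_iZ_3)\leq\frac pq,\qquad
\int\rho_2\rho_3\leq2K_1|Z_2|^2\leq\frac{2K_1p}{q}.
\]
Every other term of \eqref{eq:product} has $\rho_4$ as a factor. The
function $\rho_4$ is at most the sum of the $\rho[\xi]$, of which there
are at most $Kp^2/\epsilon$. By \eqref{eq:diffuse},
\[
\Big(\int\rho_4^2\Big)^{1/2}\leq\frac{Kp^2}{\epsilon}\sqrt{\frac{6K_1}{q}}.
\]
The Cauchy--Schwarz inequality now bounds \eqref{eq:product} by
$Cq^{-1/2}$, where $C$ is bounded and independent of $q$. Fix a bounded
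$q$ with $Cq^{-1/2}\leq\epsilon^2$. Then
\[
\int\tilde u\,|\tilde u-u|\leq\Big(\int\tilde u\Big)^{1/2}
\Big(\int\tilde u\,|\tilde u-u|^2\Big)^{1/2}=O(\epsilon).
\]
Together with \eqref{eq:key} and \eqref{eq:Ltilde}, this gives
$F(\gamma[\tilde Z])\leq F_*+O(\epsilon)$.
\end{proof}

\subsection{The algorithm}

\begin{proof}[Proof of Theorem \ref{thm:class}(2)]
The lower bound is Proposition \ref{pr:nofptas}. For the scheme,
normalise as in section \ref{ssec:norm}. If the data are thin, apply
Proposition \ref{pr:thin}. If not, construct the subspace $V$ of
Proposition \ref{pr:thick}. The admissible matrices that fix $V^\perp$
pointwise have a net of bounded size and of mesh $\epsilon/(1+K\dim V)$
in operator norm. Since $V\subset H$, equation \eqref{eq:L} shows that
passing to a nearest point of the net is harmless. The best point of the
net therefore has $F\leq F_*+O(\epsilon)$. In either case, multiply the
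result by $\gamma_0$ to obtain the required rotation.

Apart from polynomially many arithmetic operations and square roots, the
procedure uses at most one convex minimisation over contractions and a
bounded number of spectral or singular-value decompositions. The
minimisation is done by the ellipsoid method. For any $\beta_1$, each
decomposition can be replaced, in time polynomial in $\beta_1$ and the
length of its input, by an exact rational decomposition of a matrix
within $2^{-\beta_1}$ of the given one. The proofs use no gaps between
eigenvalues, only bounds on quadratic forms and traces. As
$1/E=O(2^\beta)$, a polynomially large $\beta_1$ adds only $O(\epsilon)$
to the final estimate. The same holds for rounding the square roots and
the output.
\end{proof}

\begin{remark}
The size of the net grows extremely fast with $1/\epsilon$, and we do
not propose the scheme for practical use. Its purpose is to show that,
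if ${\rm P}\neq{\rm NP}$, convexity of the profile is exactly the
boundary between parts (2) and (3) of Theorem \ref{thm:class}.
\end{remark}

\end{document}
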